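# Nonautonomous stochastic search when the methods descend only collectively

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov search $X_{t+1}=T_t(X_t,Y_t)$ for the minimum of a continuous function with compact lower level sets, assuming that no step increases the function in conditional mean. Tarłowski's convergence theorem requires infinitely many steps, each of which descends from every non-optimal state. Here the steps in the $k$-th of a sequence of time blocks, of length $g_k$, need only descend together, locally uniformly in the state. For any prescribed Lyapunov-type cost of changing the state, we find a series test on $(g_k)$ that is necessary and sufficient for these assumptions to guarantee almost sure convergence. Zero cost gives back the earlier theorem. For elitist population methods that accept only strict improvements and have uniformly bounded offspring densities, the test is $\sum 1/g_k=\infty$. If the densities are also uniformly positive near the parents, we obtain another exact criterion: lengths $k^{o(k)}$ suffice, while for every $\alpha>0$ lengths $\lceil k^{\alpha k}\rceil$ do not.

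**Keywords:** Stochastic optimization; Global optimization; Lyapunov function; Quasi-cyclic order; Evolution strategy

## 1. Introduction

Many global optimization algorithms switch between several search operators, because a point at which one operator is stuck may be easy to improve with another. Let $(A,d)$ be a separable metric space and let $f:A\to[0,\infty)$ be continuous, with $\min f=0$ and with all sets $\{f\le c\}$ compact. We look for a point of

$$A^\star=\{x\in A: f(x)=0\}.$$

Random coordinate search, random search with a schedule of neighbourhoods and evolution strategies with several mutation laws all have the form

$$X_{t+1}=T_t(X_t,Y_t),\qquad t=0,1,2,\dots, \tag{1.1}$$

where the $Y_t$ are independent, with laws $\nu_t$. We call the pair $(T_t,\nu_t)$ a method.

Our starting point is Theorem 1 and Theorem 2 of Tarłowski [13], which continue the work in [9,6]. They assume that every method satisfies $\int f(T_t(x,y))\,\nu_t(dy)\le f(x)$. They also assume that infinitely many methods come from a compact, suitably regular family, each member of which makes this inequality strict at **every** $x\notin A^\star$. This is a stochastic counterpart of the spacer step principle [19]. It is much less demanding than direct accessibility of $A^\star$, as in [11,3], but it says nothing if each operator has a trap of its own.

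The strict inequality has been replaced by an inequality over a fixed number of steps in [12] and, for processes that need not be Markov, by Qin, Cao and Anderson [8]. Paper [14] relaxes the supermartingale assumption, which we keep. For finite chains, [18] gives graph conditions for absorption under arbitrary switching. In deterministic convex optimization, Tseng and Bertsekas [16] allow the operators to be spread over blocks of unbounded lengths $g_k$ with $\sum 1/g_k=\infty$. This is known as the quasi-cyclic order.

In this paper the descending method may depend on the state. We only ask that each of a sequence of time blocks, called rounds, provide descent near each non-optimal state. This alone does not give convergence, since the process may keep leaving a region just before the method suited to that region is used. We determine exactly which systems of rounds exclude this behaviour. Theorem 1 does so for general processes (1.1), in terms of a cost of motion. It contains the convergence theorems of [13] as the case of zero cost and rounds of length one. Theorem 2 does so for two classes of elitist methods defined by bounds on the offspring densities. In the second class the rounds may grow faster than exponentially, far beyond the quasi-cyclic range.

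Instead of studying Foias operators, we prove that the process stands still throughout infinitely many rounds. That improvements become rare is familiar from the theory of records [10] and from the lazy convergence of [15]. We use Glasmachers' idea [4] of measuring progress by the volume of a lower level set, and Lemma 4 is his decrease estimate adapted to populations. The recursion in Theorem 1 resembles that of the Cayley–Moser problem [5]. Our counterexamples are related in spirit to Powell's cycling example [7] and to probabilistic automata that survive by waiting longer and longer [1].

Section 2 states and discusses the results. Sections 3 and 4 estimate the probability of standing still. Section 5 proves the sufficiency parts of both theorems and Section 6 proves the necessity parts. Section 7, which can be read directly after Section 2, treats the $(\mu+\lambda)$ strategy with several mutation operators.

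## 2. Theorem 1 and Theorem 2

In (1.1), let the $Y_t$ take values in a separable metric space $B$, let $T_t:A\times B\to A$ be measurable, and let $X_0$ be independent of $(Y_t)$. Write $P_th(x)=E\,h(T_t(x,Y_t))$ and

$$\Delta_t^n=f-P_tP_{t+1}\cdots P_{t+n-1}f,\qquad p_t(x)=P\big(T_t(x,Y_t)\ne x\big).$$

We say that the search *converges* if, for every law of $X_0$,

$$f(X_t)\to0\quad\text{and}\quad d(X_t,A^\star)\to0\qquad\text{almost surely.}$$

For bounded $f$ this also gives $Ef(X_t)\to0$.

A *system of rounds* is a deterministic sequence of integer intervals

$$I_k=\{s_k,\dots,s_k+g_k-1\},\qquad g_k\ge1,\quad s_k+g_k\le s_{k+1},\quad k\in\mathbb N=\{1,2,\dots\}.$$

The rounds are *adjacent* if $s_{k+1}=s_k+g_k$ for all $k$. In general there may be arbitrary gaps between them.

Let $\varphi:[0,1]\to[0,\infty]$ be any function with $\varphi(0)=0$. Consider the following conditions.

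**(B)** $P_tf\le f$ for all $t$.

**(C)** For each $x\notin A^\star$ there are $n\ge1$, $\gamma>0$ and a neighbourhood $O$ of $x$ such that, for all large $k$,
$$\inf_{z\in O}\ \sum_{t\in I_k}\Delta_t^n(z)\ge\gamma .$$

**(M)** There is a Borel function $W:A\to[0,\infty)$ with $P_tW(x)+\varphi(p_t(x))\le W(x)$ for all $t$ and $x$.

Condition (M) says that moving with probability $p$ costs at least $\varphi(p)$ out of a finite budget. For $\varphi=0$ it always holds, with $W=0$. Define a nonincreasing sequence by

$$\theta_1=1,\qquad \theta_{n+1}=\inf_{0\le p\le1}\big\{\varphi(p)+(1-p)\theta_n\big\}. \tag{2.1}$$

**Theorem 1.** *Fix $\varphi$ and a system of rounds. Every search satisfying* (B), (C) *and* (M) *converges if and only if*
$$\sum_{k=1}^\infty\theta_{g_k}=\infty .$$
*If the series is finite, there is a counterexample with three states in which $f(X_t)$ is nonincreasing.*

**Remark 1.** Let $U_1,\dots,U_J$ be compact spaces of methods $u=(T,\nu)$ such that $(u,x)\mapsto P_uf(x)=\int f(T(x,y))\,\nu(dy)$ is upper semicontinuous on each $U_i\times A$. Assume (B), and suppose that:

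- every round uses a method from every $U_i$;
- for each $x\notin A^\star$ there is an $i$ with $P_uf(x)<f(x)$ for all $u\in U_i$.

Then (C) holds with $n=1$. Indeed, the lower semicontinuous function $f(z)-P_uf(z)$ exceeds some $\gamma>0$ on the compact set $U_i\times\{x\}$, hence on some $U_i\times O$.

The setting of [13] is the case $J=1$, where the regularity hypothesis (A) of that paper supplies the semicontinuity. (For monotonic methods one first restricts to a lower level set.) Taking $g_k=1$ and $\varphi=0$ recovers its convergence theorems. The same choice with $n>1$ covers descent in a fixed number of steps.

**Remark 2.** Three costs are of particular interest.

- If $\varphi=0$, then $\theta_n=0$ for $n\ge2$. Without information on the motion, infinitely many rounds of length one are therefore needed.
- If $p_t\le1-\delta$ with $\delta\in(0,1)$, take $W=0$, and $\varphi=0$ on $[0,1-\delta]$, $\varphi=\infty$ elsewhere. Then $\theta_n=\delta^{n-1}$, and the test is $\sum\delta^{g_k}=\infty$.
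- If $\varphi(p)=p^2$, the infimum in (2.1) is attained at $p=\theta_n/2$, and $1/\theta_{n+1}-1/\theta_n=1/(4-\theta_n)$. Hence
$$\frac3{n+2}\le\theta_n\le\frac4{n+3}. \tag{2.2}$$

We turn to population methods. Let $Z$ be a compact metric space and let $F:Z\to[0,\infty)$ be continuous with $\min F=0$. A state is a list $x=(x^1,\dots,x^\mu)\in A=Z^\mu$ of parents. Put

$$f(x)=\sum_iF(x^i),\qquad w(x)=\max_iF(x^i).$$

An *elitist search* generates at time $t$ a finite, possibly empty, list of offspring in $Z$, as a measurable function of $(X_t,Y_t)$. If no offspring has value below $w(X_t)$, then $X_{t+1}=X_t$. Otherwise $X_{t+1}$ consists of the $\mu$ best among parents and offspring, with parents preferred in ties. Condition (B) is automatic.

Let $Q_t(x,E)$ be the probability that at least one offspring lies in the Borel set $E$ when $X_t=x$. We use two density bounds, both required for all $t$ and $x$.

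**(D1)** There is a finite Borel measure $\pi$ on $Z$ with $Q_t(x,E)\le\pi(E)$ for all $E$.

**(D2)** There are $m\in(0,1]$ and $r>0$ such that $Q_t(x,E)\ge m\pi(E)$ whenever $E$ lies in the open ball of radius $r$ around one of the parents.

Finally, put $D_k=s_{k+2}-s_k$, so that $D_k\ge g_k$. A set $\{k_1<k_2<\cdots\}\subset\mathbb N$ is called *lacunary* if

$$\sum_n \frac{D_{k_n}}{g_{k_{n+1}}}<\infty .$$

Finite sets count as lacunary.

**Theorem 2.** *Fix a system of rounds.*

(i) *Every elitist search satisfying* (C) *and* (D1) *converges if and only if $\sum_k1/g_k=\infty$.*

(ii) *Every elitist search satisfying* (C), (D1) *and* (D2) *converges if and only if*

**(H)** *$\mathbb N$ is not a finite union of lacunary sets.*

*If* (H) *fails, there is a counterexample with $\mu=1$ and $Z\subset\mathbb R$, in which the offspring is $X_t+Y_t$, discarded when outside $Z$, and the laws $\nu_t$ come from a finite family of symmetric uniform distributions.*

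Condition (H) is usually easy to check.

**Proposition 3.** (a) *Condition* (H) *holds if*
$$\liminf_{k\to\infty}\frac{\log\max_{j\le k}g_j}{k\log k}=0 .$$

(b) *For adjacent rounds of nondecreasing lengths,* (H) *holds if and only if $\sum_k g_k/g_{k+L}=\infty$ for every $L\ge1$. In particular, it fails for $g_k=\lceil k^{\alpha k}\rceil$ with any $\alpha>0$.*

Necessity in both theorems concerns the guarantee for a whole class. An individual algorithm may converge although the test fails. Note also that (D1) excludes mutation step sizes tending to zero.

## 3. Resting and the cost of motion

By Fubini's theorem it is enough to prove convergence for a constant initial state $X_0=x_0$. We assume this in Sections 3–5. Put $\mathcal F_t=\sigma(Y_0,\dots,Y_{t-1})$. The process *rests* in round $k$ on the event

$$R_k=\{X_t=X_{s_k}\text{ for all }t\in I_k\}\in\mathcal F_{s_{k+1}}.$$

We shall use Lévy's extension of the Borel–Cantelli lemma [17, §12.15]: if $(\mathcal G_n)$ is a filtration, $E_n\in\mathcal G_{n+1}$ and $\sum P(E_n\mid\mathcal G_n)=\infty$ a.s., then a.s. infinitely many $E_n$ occur.

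**Lemma 1.** *Assume* (B) *and* (C). *If a.s. infinitely many $R_k$ occur, then $f(X_t)\to0$ and $d(X_t,A^\star)\to0$ a.s.*

*Proof.* The nonnegative supermartingale $f(X_t)$ has a finite limit a.s. We have $\Delta^n_t\ge0$ and

$$\sum_tE\Delta_t^n(X_t)=\sum_t\big(Ef(X_t)-Ef(X_{t+n})\big)\le nf(x_0).$$

So a.s. $\sum_t\Delta_t^n(X_t)<\infty$ for every $n$.

Take a trajectory with these two properties that rests infinitely often, and suppose that $\lim f(X_t)>0$. The trajectory stays in a compact set. Along some sequence of resting rounds, $X_{s_k}$ therefore tends to a point $x\notin A^\star$. With $n$ and $\gamma$ given by (C) at $x$, all late rounds of this sequence satisfy

$$\sum_{t\in I_k}\Delta_t^n(X_t)=\sum_{t\in I_k}\Delta_t^n(X_{s_k})\ge\gamma .$$

This contradicts summability. Hence $f(X_t)\to0$, and compactness gives $d(X_t,A^\star)\to0$. ∎

**Lemma 2.** *Assume* (M). *For $s\ge0$ and $n\ge1$ put*
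$$h_{s,n}(x)=\prod_{t=s}^{s+n-2}(1-p_t(x)),\qquad \Gamma_{s,n}=W-P_s\cdots P_{s+n-2}W,$$
*where $h_{s,1}=1$ and $\Gamma_{s,1}=0$. Then $\Gamma_{s,n}\ge0$ and $h_{s,n}+\Gamma_{s,n}\ge\theta_n$.*

*Proof.* Nonnegativity follows from $P_tW\le W$. For the second claim we use induction on $n$, the case $n=1$ being clear. With $p=p_s(x)$,

$$\Gamma_{s,n+1}(x)=W(x)-P_sW(x)+P_s\Gamma_{s+1,n}(x)\ge\varphi(p)+(1-p)\Gamma_{s+1,n}(x),$$

and $h_{s,n+1}(x)=(1-p)h_{s+1,n}(x)$. The sum is at least $\varphi(p)+(1-p)\theta_n\ge\theta_{n+1}$. ∎

The next lemma lets us handle level sets of positive measure.

**Lemma 3.** *Let $\pi'$ be a finite Borel measure on $Z$, let $V(a)=\pi'\{F<a\}$, and let $v>0$.*

(a) *If $\pi'(Z)>v$, then $\pi'\{z:V(F(z))\le v\}\ge v$.*

(b) *For every real $b$, $\pi'\{z:F(z)<b,\ V(b)-V(F(z))\le v\}\le v$.*

*Proof.* (a) The function $V$ is nondecreasing and left-continuous, $V(0)=0$, and $V(a)>v$ for large $a$. Thus $\{V\le v\}=(-\infty,a_0]$ for a finite $a_0$, and $\pi'\{F\le a_0\}=V(a_0+)\ge v$.

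(b) Consider the set of numbers $a<b$ with $\pi'\{a\le F<b\}\le v$. If nonempty, it is the union of an increasing sequence of intervals $[a,b)$ with $a$ in the set. Its preimage under $F$ therefore has measure at most $v$. ∎

**Lemma 4** (cf. [4, Theorem 1]). *An elitist search satisfying* (D1) *satisfies* (M) *with $\varphi(p)=p^2$.*

*Proof.* Put $V(a)=\pi\{F<a\}$ and $W(x)=2\sum_iV(F(x^i))$. Selection minimizes $W$ over all choices of $\mu$ individuals among parents and offspring. In particular, $W$ never increases.

Fix $t$ and $x$, and let $p=p_t(x)=Q_t(x,\{F<w(x)\})$. Let $0<v<p$. By (D1) and Lemma 3(b), with probability at least $p-v$ some offspring $z$ satisfies $V(w(x))-V(F(z))>v$. Replacing the worst parent by $z$ lowers $W$ by more than $2v$, and selection does at least as well. Hence

$$W(x)-P_tW(x)\ge2\int_0^p(p-v)\,dv=p^2 .\qquad∎$$

## 4. Resting under two-sided density bounds

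In this section the search is elitist and satisfies (D1) and (D2). We construct a nondecreasing integer rank whose range does not depend on the time scale. We then show that a move gives the rank a chance to increase.

Partition $Z$ into Borel cells $C_1,\dots,C_N$ of diameter less than $r$, and put $V_j(a)=\pi(C_j\cap\{F<a\})$. For $v>0$ define

$$n_j(v,x)=\#\{i:V_j(F(x^i))\le v\},\qquad \rho(v,x)=\sum_{j=1}^Nn_j(v,x)\in\{0,\dots,N\mu\}.$$

All parents are counted in $n_j$, whether or not they lie in $C_j$. Each $n_j$ is nondecreasing in $v$. It is also nondecreasing along trajectories, since selection does not increase any of the ordered values of the parents.

We use three terms.

- The cell $C_j$ is *$v$-large* at $x$ if $n_j(v,x)<\mu$, that is, if $V_j(w(x))>v$.
- The state $x$ is *$v$-active* if some parent lies in a cell that is $v$-large at $x$.
- A step from $x$ is *$v$-exceptional* if some offspring with value below $w(x)$ lies in a cell that is not $v$-large at $x$.

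By (D1), each step is $v$-exceptional with conditional probability at most $Nv$.

**Lemma 5.** (a) *Let $v\le v'$. If a step from $x$ to $x'\ne x$ is not $v$-exceptional and $\rho(v',x')=\rho(v,x)$, then $x'$ is $v'$-active.*

(b) *A step from a $v$-active state increases $\rho(v,\cdot)$ with probability at least $mv$.*

*Proof.* (a) The state $x'$ contains an offspring with value below $w(x)$. Its cell $C_j$ is $v$-large at $x$. Equality of the ranks and monotonicity of their summands give $n_j(v',x')=n_j(v,x)<\mu$.

(b) Let a parent lie in a $v$-large cell $C_j$. Then $\pi(C_j)>v$, so by Lemma 3(a) the set $E=\{z\in C_j:V_j(F(z))\le v\}$ has $\pi(E)\ge v$. By (D2), some offspring lies in $E$ with probability at least $mv$. In that case at least $n_j(v,x)+1$ parents and offspring satisfy $V_j(F(\cdot))\le v$. Since $n_j(v,x)+1\le\mu$, selection increases $n_j$. ∎

**Lemma 6.** *Let $\ell\ge1$ be an integer with $N\ell v\le1/2$. On the event that $X_t$ is $v$-active,*
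$$P\big(\rho(v,X_{t+\ell})>\rho(v,X_t)\mid\mathcal F_t\big)\ge m\ell v/4 .$$

*Proof.* Work conditionally on $\mathcal F_t$ and call this probability $\alpha$. For $0\le i<\ell$ let $S_i$ be the event that $X_{t+i}$ is $v$-active and $\rho(v,X_{t+i})=\rho(v,X_t)$. By Lemma 5(a), the state remains active until the rank increases or an exceptional step occurs. Hence

$$P(S_i)\ge1-\alpha-N\ell v\ge\tfrac12-\alpha .$$

The events "$S_i$ occurs and the next step increases the rank" are disjoint. Lemma 5(b) therefore gives $\alpha\ge m\ell v(\frac12-\alpha)$. This proves the claim if $\alpha\le1/4$. If $\alpha>1/4$, the claim follows from $m\ell v\le1$. ∎

For a finite set $K\subset\mathbb N$ with at least two elements, put

$$\omega(K)=\min\Big\{1,\ \min_{k,k'\in K,\ k<k'}D_k/g_{k'}\Big\}.$$

**Lemma 7.** *Let $\kappa=N\mu+1$ and $K=\{k_0<k_1<\dots<k_{3\kappa}\}$. Then*
$$P\Big(\bigcup_{k\in K}R_k\ \Big|\ \mathcal F_{s_{k_0}}\Big)\ge\Big(\frac{m\,\omega(K)}{16N}\Big)^\kappa .$$

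*Proof.* Write $\omega=\omega(K)$. For $0\le i\le\kappa$ put

$$a_i=k_{3i},\qquad H_i=\max_{i\le j\le\kappa}g_{a_j},\qquad v_i=\frac1{2NH_i},\qquad \rho_i=\rho(v_i,X_{s_{a_i}}).$$

The sequences $v_i$ and $\rho_i$ are nondecreasing. For $i<\kappa$ put $b_i=k_{3i+1}$ and $\ell_i=\min\{D_{b_i},H_{i+1}\}$. Then $\omega H_{i+1}\le\ell_i\le H_{i+1}$, so

$$\frac{\omega}{2N}\le\ell_iv_{i+1}\le\frac1{2N}. \tag{4.1}$$

Since $a_i<b_i$ and $b_i+2\le a_{i+1}$, we also have

$$s_{a_i}+g_{a_i}+\ell_i\le s_{b_i}+D_{b_i}=s_{b_i+2}\le s_{a_{i+1}}. \tag{4.2}$$

Let $\Omega_i=R_{a_i}\cup\{\rho_{i+1}>\rho_i\}\in\mathcal F_{s_{a_{i+1}}}$. We claim that

$$P(\Omega_i\mid\mathcal F_{s_{a_i}})\ge\frac{m\omega}{16N}. \tag{4.3}$$

Let $\tau$ be the first $t\in I_{a_i}$ with $X_t\ne X_{s_{a_i}}$, and let $\tau=\infty$ on $R_{a_i}$. The conditional probability that $\tau$ is finite and is reached by a $v_i$-exceptional step is at most $Ng_{a_i}v_i\le1/2$. By Lemma 5(a), one of the following disjoint cases therefore occurs with conditional probability at least $1/2$:

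1. $\tau=\infty$;
2. $\tau<\infty$ and $\rho(v_{i+1},X_\tau)>\rho_i$;
3. $\tau<\infty$, $\rho(v_{i+1},X_\tau)=\rho_i$, and $X_\tau$ is $v_{i+1}$-active.

In the first two cases $\Omega_i$ occurs. The third case is determined at time $\tau$, so we may apply Lemma 6 for each value of $\tau$. By (4.1), the rank $\rho(v_{i+1},\cdot)$ then increases within $\ell_i$ further steps with conditional probability at least $m\omega/(8N)$. By (4.2), this happens no later than $s_{a_{i+1}}$. This proves (4.3).

By successive conditioning, all of $\Omega_0,\dots,\Omega_{\kappa-1}$ occur with conditional probability at least $(m\omega/(16N))^\kappa$. The rank cannot increase $N\mu+1$ times, so on this event some $R_{a_i}$ occurs. ∎

It remains to find enough sets $K$. We use Dilworth's theorem [2]: a finite or infinite partially ordered set whose antichains have bounded size is a finite union of chains.

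**Lemma 8.** *Assume* (H). *For all integers $L\ge2$ and $\kappa\ge1$ there are $L$-element sets $K_1,K_2,\ldots\subset\mathbb N$ with $\max K_n<\min K_{n+1}$ and $\sum_n\omega(K_n)^\kappa=\infty$.*

*Proof.* Write $k\prec k'$ if $k<k'$ and $D_k\le g_{k'}$. This relation is transitive because $g_{k'}\le D_{k'}$. Every $L$-element antichain has $\omega=1$. If there are such antichains with arbitrarily large least element, we are done.

Otherwise the antichains have bounded size, and $\mathbb N$ is a finite union of chains. By (H), one of them, $k_1<k_2<\cdots$, is not a finite union of lacunary sets. Along this chain,

$$g_{k_1}\le D_{k_1}\le g_{k_2}\le D_{k_2}\le\cdots,$$

and therefore

$$\omega_n:=\omega(\{k_n,\dots,k_{n+L-1}\})=D_{k_n}/g_{k_{n+L-1}} .$$

Put $b=\kappa(L-1)$. Using $g_k\le D_k$ again, we get

$$\frac{D_{k_n}}{g_{k_{n+b}}}\le\prod_{i=0}^{\kappa-1}\omega_{n+i(L-1)}\le\sum_{i=0}^{\kappa-1}\omega_{n+i(L-1)}^\kappa .$$

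If $\sum\omega_n^\kappa$ were finite, the residue classes of $n$ modulo $b$ would split the chain into $b$ lacunary sets. So the series diverges. It then diverges along some residue class of $n$ modulo $L$, and that class gives the required sets. ∎

## 5. Proofs of convergence

*Proof of sufficiency in Theorem 1.* The sequence $EW(X_t)$ is nonincreasing and the rounds are disjoint. Hence

$$\sum_kE\,\Gamma_{s_k,g_k}(X_{s_k})=\sum_k\big(EW(X_{s_k})-EW(X_{s_k+g_k-1})\big)\le W(x_0),$$

so $\sum_k\Gamma_{s_k,g_k}(X_{s_k})<\infty$ a.s. By Lemma 2,

$$P(R_k\mid\mathcal F_{s_k})=h_{s_k,g_k}(X_{s_k})\ge\theta_{g_k}-\Gamma_{s_k,g_k}(X_{s_k}).$$

These conditional probabilities thus have infinite sum a.s. Lévy's lemma and Lemma 1 complete the proof. ∎

*Proof of sufficiency in Theorem 2.* Part (i) follows from Theorem 1, Lemma 4 and (2.2).

For (ii), apply Lemma 8 with $\kappa=N\mu+1$ and $L=3\kappa+1$. By Lemma 7, Lévy's lemma applies to the events $\bigcup_{k\in K_n}R_k$ and the filtration $\mathcal G_n=\mathcal F_{s_{\min K_n}}$. So the process a.s. rests infinitely often, and Lemma 1 gives convergence. ∎

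*Proof of Proposition 3.* (a) Suppose that $\mathbb N$ is a union of $L$ lacunary sets, each with defining sum at most $S$. For $k>L$, one of them contains indices $k_1<\dots<k_{n+1}\le k$, where $n=\lceil k/L\rceil-1$. By the inequality of arithmetic and geometric means,

$$\frac1{\max_{j\le k}g_j}\le\prod_{i=1}^n\frac{g_{k_i}}{g_{k_{i+1}}}\le\Big(\frac Sn\Big)^n .$$

The lower limit in (a) is then at least $1/L$.

(b) Here $D_k\le2g_{k+1}$. If $\sum g_k/g_{k+L}<\infty$, the residue classes modulo $L+1$ are therefore lacunary.

Conversely, let $\mathbb N$ be a union of $L$ lacunary sets. Each interval $\{k,\dots,k+L\}$ contains two consecutive members $k'<k''$ of one of them, and $g_k/g_{k+L}\le D_{k'}/g_{k''}$. Each such pair serves at most $L$ values of $k$. Hence $\sum g_k/g_{k+L}<\infty$.

Finally, for $g_k=\lceil k^{\alpha k}\rceil$ we have $g_k/g_{k+L}\le2k^{-\alpha L}$, which is summable when $L>1/\alpha$. ∎

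## 6. Proofs of necessity

In each construction the system of rounds is given. We describe transition or offspring laws, all of which can be realized in the form (1.1).

### 6.1. Theorem 1

Suppose that $\sum\theta_{g_k}<\infty$. Then $\theta_2<1$, since otherwise all $\theta_n$ equal $1$. So there is $p_*\in(0,1]$ with $\varphi(p_*)<p_*$. Choose $k_*$ with

$$\sum_{k\ge k_*}(\theta_{g_k}+2^{-k})<1 .$$

In particular $g_k\ge2$ for $k\ge k_*$.

Let $A=\{o,a,b\}$, $f(o)=0$, $f(a)=f(b)=1$ and $W=f$. Put $e_k=a$ for even $k$ and $e_k=b$ for odd $k$. For $k\ge k_*$ and $1\le n<g_k$ choose $q_n=q_{k,n}\in[0,1]$ with

$$\varphi(q_n)+(1-q_n)\theta_n\le\min\{\theta_n,\ \theta_{n+1}+2^{-k}/g_k\}.$$

This is possible by (2.1), with $q_n=0$ if $\theta_{n+1}=\theta_n$. It implies $\varphi(q_n)\le q_n$.

In round $k\ge k_*$ use the following transitions.

- At its first time, $e_{k+1}$ moves to $o$ with probability $p_*$.
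- At its last time, $e_k$ moves to $o$ with probability $p_*$.
- At time $s_k+g_k-1-n$, where $1\le n<g_k$, the state $e_k$ moves to $o$ with probability $\varphi(q_n)$ and to $e_{k+1}$ with probability $q_n-\varphi(q_n)$.

In all other cases the state stays where it is. Conditions (B) and (M) hold, and (C) holds with $\gamma=p_*$.

Let $\beta_n$ be the probability that the chain, placed at $e_k$ at time $s_k+g_k-n$, is not at $e_{k+1}$ at time $s_{k+1}$. Then $\beta_1=1$ and $\beta_{n+1}=\varphi(q_n)+(1-q_n)\beta_n$. By induction, $\beta_{g_k}\le\theta_{g_k}+2^{-k}$. Starting from $e_{k_*}$, we thus have $X_{s_k}=e_k$ for all $k\ge k_*$ with positive probability. ∎

### 6.2. Theorem 2(i)

Suppose that $\sum1/g_k<\infty$. Let $\theta_n$ correspond to $\varphi(p)=p^2$, and put $q_n=\theta_n/2$. By (2.2) there is $k_*$ with $\sum_{k\ge k_*}\theta_{g_k}<1$.

Take $\mu=1$ and

$$Z=\{o\}\cup(\{a,b\}\times[0,1]),\qquad F(o)=0,\qquad F(e,y)=1+y,$$

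with $o$ isolated. Let $\pi$ be Lebesgue measure on both segments plus a unit mass at $o$. With $e_k$ as before, generate offspring in round $k\ge k_*$ as follows.

- At its first time, every parent $(e_{k+1},y)$ produces $o$.
- At its last time, every parent $(e_k,y)$ produces $o$.
- At time $s_k+g_k-1-n$, where $1\le n<g_k$, a parent $(e_k,y)$ with $y\ge1/2$ produces with probability $q_n$ one offspring, uniform on $\{e_{k+1}\}\times[y-q_n,y]$.

No other offspring are generated. Conditions (C) and (D1) hold. Start from $(e_{k_*},1)$.

If $X_{s_k}\in\{e_k\}\times[\frac12,1]$, let $\xi_k$ be twice the decrease of $y$ when the process crosses to the other segment in round $k$, and let $\xi_k=1$ when it does not cross. For all other values of $X_{s_k}$ put $\xi_k=0$. A crossing that uses $q_n$ decreases $y$ by $q_n/2$ on average. The identity $\theta_{n+1}=q_n^2+(1-q_n)\theta_n$ and backward induction therefore give $E\xi_k\le\theta_{g_k}$.

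So $\sum_{k\ge k_*}\xi_k<1$ with positive probability. On this event, induction on $k$ shows that $X_{s_k}\in\{e_k\}\times[\frac12,1]$ for all $k\ge k_*$. ∎

### 6.3. Theorem 2(ii)

Suppose that (H) fails. We assign one well of $F$ to each lacunary set, and lead the process in round $k$ to the well of the set containing $k$.

*Step 1: the scales.* For a lacunary set $\{k_n\}$ put $r_n=D_{k_n}/g_{k_{n+1}}$. Then $D_{k_n}/g_{k_{n'}}\le r_n\cdots r_{n'-1}$ for $n<n'$. Since $r_n\to0$, subsets of lacunary sets are lacunary. Also,

$$(D_{k_n}/g_{k_{n+2}})^{1/2}\le(r_n+r_{n+1})/2 .$$

Make the sets of a finite lacunary cover disjoint, split them by parity, discard the finite ones, and split each remaining set into its two subsequences of alternate members. We obtain disjoint infinite sets $\Lambda_1,\dots,\Lambda_N$ covering all large integers. Each consists of integers of one parity, and

$$\sum_k(D_k/g_{k^+})^{1/2}<\infty,$$

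where $k^+$ is the successor of $k$ in its set $\Lambda_{j(k)}$.

Define $v_{k^+}=(D_kg_{k^+})^{-1/2}$. Then $v_k$ is defined for all large $k$, and both $\sum D_kv_{k^+}$ and $\sum1/(g_kv_k)$ are finite. It follows that $v_k\to0$, $g_k\to\infty$ and $v_{k^+}/v_k\le D_kv_{k^+}/(g_kv_k)\to0$.

Put $m=1/(4N+2)$. Choose $k_*\ge1$ such that $g_k\ge4$ and $4v_{k^+}\le v_k<1$ for $k\ge k_*$, and

$$\sum_{k\ge k_*}\Big(2D_kv_{k^+}+\frac4{mg_kv_k}\Big)<1 . \tag{6.1}$$

*Step 2: the function.* For $0\le j\le N$ let $c_j=10\cdot2^j$ and $C_j=[c_j,c_j+1]$, and put $Z=\bigcup_jC_j$. On $C_0$ set $F(c_0+y)=y$. For $j\ge1$ set $F(c_j)=1$, $F(c_j+1)=2$ and

$$F(c_j+v_k)=1+2^{-k},\qquad F(c_j+2v_{k^+})=1+2^{-k-1}\qquad(k\in\Lambda_j,\ k\ge k_*),$$

and interpolate linearly. Since $k^+\ge k+2$, the function $F$ is continuous and strictly increasing on each $C_j$. For $k\ge k_*$ define

$$G_k=c_{j(k)}+(2v_{k^+},v_k),\qquad E_k=c_{j(k)}+[0,2v_{k^+}].$$

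The interval $G_k$ has length at least $v_k/2$. For $k>k_*$,

$$G_k=\{F<1+2^{-k}\}\cap\Big[(C_{j(k-1)}\setminus E_{k-1})\cup(C_{j(k)}\setminus E_k)\Big]. \tag{6.2}$$

*Step 3: the methods.* Let $\mathcal E$ be a set of at most $N$ two-element subsets of $\{0,\dots,N\}$, called links. Let $\nu_{\mathcal E}$ be the uniform law on

$$[-1,1]+\big(\{0\}\cup\{\pm(c_i-c_j):\{i,j\}\in\mathcal E\}\big).$$

Its density on this set lies in $[m,1/2]$. The differences $c_i-c_j$, $i\ne j$, are distinct nonzero multiples of $10$. So from any point of $C_i$, the range of the offspring covers $C_i$ and every interval linked to $C_i$, and misses the rest of $Z$. Conditions (D1) and (D2) hold with Lebesgue measure and $r=1$.

In round $k>k_*$ use the following links.

- At its first time, link $0$ to every $j$ for which $\Lambda_j$ has the parity of $k$.
- At its last time, link $0$ to every $j$ for which $\Lambda_j$ has the other parity.
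- At its $g_k-2$ middle times, use the single link $\{j(k-1),j(k)\}$.

At all other times use $\mathcal E=\emptyset$.

Every $C_j$ with $j\ge1$ is linked to $C_0$ at some time $t$ of each late round, and then $\Delta_t^1\ge m/2$ on $C_j$. On $C_0$ we have $\Delta_t^1(c_0+y)\ge my^2/2$ at all times. So (C) holds.

*Step 4: failure of convergence.* Start in $G_{k_*}$. With positive probability all offspring generated before time $s_{k_*+1}$ are discarded, and then $X_{s_{k_*+1}}\in G_{k_*}$.

Let $k>k_*$ and suppose that $X_{s_k}\in G_{k-1}$. The interval $C_{j(k-1)}$ has no link at the first time of round $k$. During the middle times the process therefore stays in $C_{j(k-1)}\cup C_{j(k)}$, and each offspring falls in $G_k$ with conditional probability at least $mv_k/2$. Consider three events:

1. some offspring falls in $E_{k-1}$ at a time in $I_k$;
2. some offspring falls in $E_k$ at a time in $[s_k,s_{k+1})$;
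3. no offspring falls in $G_k$ at a middle time of $I_k$.

If none of them occurs, then by (6.2) the process is in $G_k$ after the middle steps. It stays there until $s_{k+1}$, because $C_{j(k)}$ has no link at the remaining times and $E_k$ is not hit.

Since $g_k\le D_{k-1}$ and $g_k\ge4$, the conditional probabilities of the three events add up to at most

$$g_kv_{(k-1)^+}+D_kv_{k^+}+(1-mv_k/2)^{g_k-2}\le D_{k-1}v_{(k-1)^+}+D_kv_{k^+}+\frac4{mg_kv_k}.$$

By (6.1), with positive probability $X_{s_{k+1}}\in G_k$ for all $k\ge k_*$. On this event $F(X_t)\to1$. ∎

## 7. Evolution strategy $(\mu+\lambda)$ with several mutation operators

Let $F:\mathbb R^n\to[0,\infty)$ be continuous, with compact lower level sets and $\min F=0$. Let $q_1,\dots,q_J$ be probability densities on $\mathbb R^n$. Assume that, for some positive constants $M$, $c$ and $r$,

$$q_i\le M\ \text{ everywhere},\qquad q_i(y)\ge c\ \text{ for }|y|<r .$$

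Fix a deterministic schedule $\sigma(t)\in\{1,\dots,J\}$. At time $t$, each of $\lambda$ offspring is a uniformly chosen parent plus an independent step with density $q_{\sigma(t)}$. Selection is elitist, as in Section 2.

Call $z$ a *trap* of $q_i$ if $F(z)>0$ and

$$\psi_i(z):=\int\big(F(z)-F(z+y)\big)^+q_i(y)\,dy=0 .$$

**Theorem 4.** *Suppose that every operator is used at least once in every round of a system satisfying* (H), *for instance one with $g_k\le k^{o(k)}$. Then the strategy converges if and only if $q_1,\dots,q_J$ have no common trap.*

*Proof.* If $z$ is a common trap, the population $(z,\dots,z)$ a.s. never changes.

Conversely, fix an initial population $x_0$ and let $Z=\{F\le w(x_0)\}$. Offspring outside $Z$ are never selected and may be discarded. Condition (D1) holds with $\pi$ equal to $\lambda M$ times Lebesgue measure on $Z$. Considering only the first offspring gives (D2) with $m=c/(\mu\lambda M)$.

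The first offspring comes from the parent $x^l$ with probability $1/\mu$. Selection does at least as well as replacing that parent whenever this offspring is better. Hence

$$\Delta_t^1(x)\ge\mu^{-1}\psi_{\sigma(t)}(x^l),\qquad l=1,\dots,\mu .$$

Each $\psi_i$ is continuous by dominated convergence. If $f(x)>0$, then $F(x^l)>0$ for some $l$, and so $\psi_i(x^l)>0$ for some $i$. Every round uses $q_i$, so (C) holds. Theorem 2(ii) now gives convergence. ∎

For example, let three operators be used in cyclic order on the time blocks $[2^i,2^{i+1})$. Suppose that any two of them have a common trap, but all three do not. Every sufficiently late window of fixed length then has a non-optimal population that it cannot improve. So neither the one-step hypothesis of [13] nor the fixed-length hypotheses of [12,8] hold for $f$. Any disjoint rounds containing all three operators have $\sum1/g_k<\infty$, so the order is not quasi-cyclic either. Theorem 4 applies with $g_k=7\cdot8^{k-1}$, and the strategy converges almost surely.

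## References

[1] C. Baier, M. Größer, Recognizing ω-regular languages with probabilistic automata, in: Proc. 20th IEEE Symposium on Logic in Computer Science, 2005, 137–146.

[2] R.P. Dilworth, A decomposition theorem for partially ordered sets, Ann. of Math. 51 (1950) 161–166.

[3] J. Gomez, C. Rivera, Non-stationary stochastic global optimization algorithms, arXiv:2010.05343.

[4] T. Glasmachers, Global convergence of the (1+1) evolution strategy, arXiv:1706.02887.

[5] L. Moser, On a problem of Cayley, Scripta Math. 22 (1956) 289–292.

[6] J. Ombach, D. Tarłowski, Nonautonomous stochastic search in global optimization, J. Nonlinear Sci. 22 (2012) 169–185.

[7] M.J.D. Powell, On search directions for minimization algorithms, Math. Program. 4 (1973) 193–201.

[8] Y. Qin, M. Cao, B.D.O. Anderson, Lyapunov criterion for stochastic systems and its applications in distributed computation, IEEE Trans. Automat. Control 65 (2020) 546–560; arXiv:1902.04332.

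[9] M. Radwański, Convergence of nonautonomous evolutionary algorithm, Univ. Iagel. Acta Math. 45 (2007) 197–206.

[10] A. Rényi, Théorie des éléments saillants d'une suite d'observations, Ann. Fac. Sci. Univ. Clermont-Ferrand 8 (1962) 7–13.

[11] F.J. Solis, R.J.-B. Wets, Minimization by random search techniques, Math. Oper. Res. 6 (1981) 19–30.

[12] D. Tarłowski, Sufficient conditions for the convergence of non-autonomous stochastic search for a global minimum, Univ. Iagel. Acta Math. 49 (2011) 73–83.

[13] D. Tarłowski, Nonautonomous stochastic search for global minimum in continuous optimization, J. Math. Anal. Appl. 412 (2014) 631–645.

[14] D. Tarłowski, Global convergence of discrete-time inhomogeneous Markov processes from dynamical systems perspective, J. Math. Anal. Appl. 448 (2017) 1489–1512.

[15] D. Tarłowski, On the convergence rate issues of general Markov search for global minimum, J. Global Optim. 69 (2017) 869–888.

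[16] P. Tseng, D.P. Bertsekas, Relaxation methods for problems with strictly convex separable costs and linear constraints, Math. Program. 38 (1987) 303–321.

[17] D. Williams, Probability with Martingales, Cambridge University Press, 1991.

[18] Y. Yazıcıoğlu, Absorption in time-varying Markov chains: graph-based conditions, arXiv:2008.07475.

[19] W.I. Zangwill, Nonlinear Programming: A Unified Approach, Prentice-Hall, 1969.
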